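# The Constant Step Stochastic Douglas-Rachford Algorithm: An Exact Convergence Criterion and Sharp Deviation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the constant step Douglas-Rachford algorithm for minimizing $F+G$ when both convex functions are sampled at each iteration. Salim, Bianchi and Hachem proved, under eight assumptions, that its iterates concentrate on the solutions in Cesàro mean as the step vanishes. We show that in general the algorithm minimizes an explicit convex function $H\le F+G$. For a coercive problem satisfying a first moment condition, the last iterate concentrates on the solutions if and only if $H$ and $F+G$ have the same minimizers. This always holds when one of the two sampled functions is finite valued. Neither smoothness nor regularity of the domains is needed, and the samples may be stationary ergodic. For independent samples with a moment of order $p$, the deviation probability is $o(\gamma^{p-1})$, where $\gamma$ is the step, and this exponent is optimal.

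## 1. Introduction

Regularized learning and estimation problems often take the form

$$\min_{x\in\mathsf X}\ F(x)+G(x),\qquad F(x)=\mathbb E f(x,\xi),\quad G(x)=\mathbb E g(x,\xi).\tag{1}$$

Here $\mathsf X$ is a Euclidean space, and $f(\cdot,s)$, $g(\cdot,s)$ belong to the class $\Gamma_0(\mathsf X)$ of proper, convex, lower semicontinuous (lsc) functions. The classical Douglas-Rachford algorithm [1] uses the proximity operators of $F$ and $G$, which are seldom available. Its stochastic version uses samples $\xi_n$ and a constant step $\gamma>0$:

$$\begin{aligned}
y_{n+1}&=\operatorname{prox}_{\gamma f(\cdot,\xi_{n+1})}(x_n),\\
z_{n+1}&=\operatorname{prox}_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n),\\
x_{n+1}&=x_n+z_{n+1}-y_{n+1}.
\end{aligned}\tag{2}$$

Let $S=\arg\min(F+G)$. For i.i.d. samples, Salim, Bianchi and Hachem [2, Th. 1], following the method of [3], obtained

$$\limsup_{n\to\infty}\frac1{n+1}\sum_{k=0}^n\mathbb P\big(d(x_k,S)>\varepsilon\big)\xrightarrow[\gamma\to0]{}0.\tag{3}$$

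They also treated the averaged iterates when $F+G$ is supercoercive. Besides coercivity, their assumptions include a uniform Lipschitz constant for $\nabla f(\cdot,s)$, linear regularity of the domains of $g(\cdot,s)$, square integrable subgradients at a solution, and several moment and growth bounds.

Hermer, Luke and Sturm [4] later showed that i.i.d. iterations of averaged maps converge in law whenever an invariant measure exists. This removes the Cesàro mean from (3) under the assumptions of [2], but does not locate the limit law as $\gamma\to0$. Complexity bounds are known for related algorithms. They cover the stochastic proximal point method under linear regularity [5], proximal gradient methods with a smooth term [6], and Krasnoselskii-Mann iterations with finite variance at a solution [7]. Law, Walton and Yang [8], extending Hajek [9], derive exponential concentration from an assumed drift condition and sub-exponential increments. Dependent data are handled in [10] through mixing conditions. To our knowledge, no earlier work determines what (2) computes when both functions are nonsmooth and have random domains.

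We answer this question and strengthen the theorem of [2] in three ways.

* We identify the function $H$ that (2) minimizes, and deduce a necessary and sufficient condition for convergence to $S$. The condition can fail, and the algorithm may then converge to a wrong point.
* We prove a pathwise bound on the last iterate. It holds simultaneously for all times, all starting points and all small steps, and requires only a first moment and ergodic samples.
* For i.i.d. samples, we find the optimal order in $\gamma$ of the deviation probability, and we remove supercoercivity from the results on averages.

After the notations of Section 2, the results are stated and discussed in Section 3 and proved in Section 4. Section 5 applies them to the overlapping group lasso problem considered in [2].

## 2. Notations

Let $(\Xi,\mathcal G,\mu)$ be a complete probability space. The functions $f,g:\mathsf X\times\Xi\to(-\infty,+\infty]$ are jointly measurable. The sequence $(\xi_n)_{n\in\mathbb Z}$ is stationary and ergodic with marginal law $\mu$. Independence is assumed only where stated.

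We write $d(x,K)$ for the distance to a set $K$, $\iota_K$ for its convex indicator, and $\Pi_K$ for the projection onto $K$ when $K$ is closed and convex. We set $t_+=\max(t,0)$.

We use the following standard facts [11, 12]. For $\phi\in\Gamma_0(\mathsf X)$, the point $\operatorname{prox}_{\gamma\phi}(x)$, which minimizes $\gamma\phi+\frac12\|\cdot-x\|^2$, is continuous in $(\gamma,x)$. The maps $\operatorname{prox}_{\gamma\phi}$ and $2\operatorname{prox}_{\gamma\phi}-I$ are nonexpansive, and

$$\operatorname{prox}_{\gamma\phi}(x)\xrightarrow[\gamma\to0]{}\Pi_{\operatorname{cl}\operatorname{dom}\phi}(x)\quad\text{uniformly on compact sets.}\tag{4}$$

The function $\phi$ is coercive if and only if $\arg\min\phi$ is nonempty and bounded. For a jointly measurable integrand that is lsc in $x$, infima over closed balls are measurable in $s$. In the convex case, so are the proximity operators.

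The iterates of (2) are denoted by $x_n^{\gamma},y_n^\gamma$, or by $x_n^{\gamma,a},y_n^{\gamma,a}$ when $x_0=a$ is deterministic. We put $\bar x_n^\gamma=\frac1n\sum_{k=1}^nx_k^\gamma$. A limit "as $\gamma\to0$, $n\gamma\to\infty$" is taken along every sequence of pairs $(\gamma,n)$ with these two properties. It implies the iterated limit in which $n\to\infty$ first, as in (3).

We also need the Kiefer-Wolfowitz theorem ([13], [14, Th. X.2.1]).

> **(KW)** Let $X_1,X_2,\dots$ be i.i.d. and integrable with $\mathbb EX_1<0$, and let $q>0$. Then $\sup_{k\ge0}(X_1+\dots+X_k)$ has a finite moment of order $q$ if and only if $\mathbb E(X_1)_+^{q+1}<\infty$.

## 3. Main convergence theorem

We work with two assumptions.

**Assumption 1.** There are $x_\circ\in\mathsf X$ and an integrable $m:\Xi\to[0,\infty)$ such that, for $\phi\in\{f,g\}$ and all $(x,s)$,
$$\phi(x_\circ,s)\le m(s),\qquad \phi(x,s)\ge-m(s)\,(1+\|x-x_\circ\|).$$

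**Assumption 2.** $F+G$ is coercive.

Let $C(s)$ and $D(s)$ be the closures of the domains of $f(\cdot,s)$ and $g(\cdot,s)$. The directions that separate them form the closed convex cone
$$N(s)=\{v\in\mathsf X:\ \langle v,y-z\rangle\le0\ \text{ for all }y\in C(s),\ z\in D(s)\}.$$
We define the *effective objective* $H$ and its set of minimizers $Z$ by

$$h(x,s)=\inf_{v\in N(s)}(f+g)(x-v,s),\qquad H(x)=\int h(x,s)\,\mu(ds),\qquad Z=\arg\min H.\tag{5}$$

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

* **(a)** $Z=S$.
* **(b)** For every initial random variable $x_0$ and every $\varepsilon>0$,
$$\mathbb P\big(d(x_n^\gamma,S)>\varepsilon\big)\to0\quad\text{as }\gamma\to0,\ n\gamma\to\infty.$$
* **(c)** $H$ is coercive, and (b) holds with $y_n^\gamma$ in place of $x_n^\gamma$.

They hold whenever $0\in\operatorname{int}(C(s)-D(s))$ for a.e. $s$. In particular, they hold if for a.e. $s$ one of $f(\cdot,s)$, $g(\cdot,s)$ is finite valued.

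If $\inf H<\min(F+G)$, then even (3) fails from every starting point. More precisely, there are $\varepsilon,\beta,\gamma_0>0$ such that, almost surely, for all $\gamma\le\gamma_0$ and $a\in\mathsf X$,
$$\liminf_{n\to\infty}\frac1n\#\{0\le k<n:\ d(x_k^{\gamma,a},S)>\varepsilon\}\ge\beta.$$

The next two theorems describe the iterates whether or not $Z=S$.

**Theorem 2.** Let Assumption 1 hold and let $H$ be coercive. For every $\varepsilon>0$, there are $c,\gamma_0>0$ and a stationary ergodic sequence $(W_n)$ of finite nonnegative random variables such that, almost surely,

$$d(x_n^{\gamma,a},Z)\le\varepsilon+\big(d(a,Z)-c\gamma n\big)_++\gamma W_n\qquad\text{for all }\gamma\le\gamma_0,\ a\in\mathsf X,\ n\ge0.\tag{6}$$

**Theorem 3.** Let Assumption 1 hold with $m\in L^p(\mu)$ for some $p>1$. Let $H$ be coercive and let $(\xi_n)$ be i.i.d.

1. If $\mathbb E\|x_0\|^{p-1}<\infty$, then $\mathbb E\,d(x_n^\gamma,Z)^{p-1}\to0$ as $\gamma\to0$, $n\gamma\to\infty$. If moreover $p\ge2$, then $\mathbb E\,d(\bar x_n^\gamma,Z)\to0$ in the same regime, and $\limsup_nd(\bar x_n^\gamma,Z)\le\delta(\gamma)$ almost surely, where $\delta(\gamma)$ is deterministic and tends to $0$ with $\gamma$.
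2. Suppose that $h(u,\cdot)\in L^p(\mu)$ for every $u\in Z$. For all $\varepsilon,R>0$ there is $t>0$ such that
$$\sup_{n\ge t/\gamma}\mathbb P\Big(\sup_{\|a\|\le R}d(x_n^{\gamma,a},Z)>\varepsilon\Big)=o(\gamma^{p-1})\quad\text{as }\gamma\to0.\tag{7}$$
3. If $m$ and each $h(u,\cdot)$, $u\in Z$, have some finite exponential moment, then the left side of (7) is $O(e^{-\lambda/\gamma})$ for some $\lambda>0$.

In words, the iterates reach any given neighborhood of $Z$ in about $1/\gamma$ steps. Their later excursions are at most $\gamma$ times a stationary process that depends neither on the step nor on the starting point. The constants come from a compactness argument and are not explicit.

**On the assumptions.** Assumption 1 holds if $f,g\ge0$ and $F+G$ is proper. It also holds if $f(x,\cdot)$ and $g(x,\cdot)$ are integrable for all $x$ near some $x_\circ$. Indeed, take a small cube containing the ball of center $x_\circ$ and radius $\delta$, and let $k(s)$ be the maximum of $|\phi(\cdot,s)|$ over $x_\circ$ and the vertices. Convexity gives $\phi(x,s)\ge-k(s)-2k(s)\|x-x_\circ\|/\delta$.

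The theorem of [2] follows from Theorem 3 with $p=2$. In [2], $f(\cdot,s)$ is finite, so $h=f+g$. Assumption 6 of [2] provides $x_\star\in S$ and square integrable subgradients $\psi(s)\in\partial f(x_\star,s)$, $\varphi(s)\in\partial g(x_\star,s)$ whose sum has mean zero. Subtracting the values at $x_\star$ from $f$ and $g$ changes neither (2) nor $S$. Assumption 1 then holds with $m=\|\psi\|+\|\varphi\|\in L^2$. For $u\in S$, the function $h(u,\cdot)-\langle\psi+\varphi,u-x_\star\rangle$ is nonnegative with zero integral, so $h(u,\cdot)\in L^2$.

Since $d(\mathbb E\bar x_n^\gamma,S)\le\mathbb E\,d(\bar x_n^\gamma,S)$, all three conclusions of [2, Th. 1] follow, and (3) holds for the last iterate with the rate $o(\gamma)$. This deduction uses neither Assumptions 1, 3, 4, 5 and 8 of [2] nor supercoercivity. From Assumption 2 of [2], it uses only the finiteness of $f$.

The following examples, all with i.i.d. samples, show that the results are sharp.

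**Example 1 (convergence to a wrong point).** Let $\mathsf X=\mathbb R^2$, $\mathbf 1=(1,1)$, and let $\xi$ be uniform on $\{1,2\}$. Put $L_s=\{x:x^{(s)}=0\}$ and
$$f(\cdot,s)=\iota_{L_s},\qquad g(\cdot,s)=\iota_{L_s}+\tfrac12\|\cdot-\mathbf 1\|^2.$$
The domains are linearly regular, $0\in\operatorname{ri}(\operatorname{dom}F-\operatorname{dom}G)$, and $S=\{0\}$. However, $N(s)=L_s^\perp$ and $H=\frac12+\frac14\|\cdot-\mathbf 1\|^2$.

An iteration with sample $s$ keeps the coordinate $x^{(s)}$ and applies $t\mapsto(t+\gamma)/(1+\gamma)$ to the other one. Hence $x_n\to\mathbf 1$ almost surely, for every step and every starting point. The points $y_n$ and $z_n$ accumulate at $(0,1)$ and $(1,0)$.

The failure persists with a deterministic $g$. If $\iota_{L_s}$ is replaced by $\iota_{\mathbb R_+^2}$ in $g$, then $H$ is the same function restricted to $\mathbb R_+^2$, and $\inf H=\frac12<1=\min(F+G)$.

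**Example 2 (optimality of Theorem 3).** Let $\mathsf X=\mathbb R$, $f=0$ and $g(x,s)=-sx+\iota_{\mathbb R_+}(x)$, where $\xi$ is integrable and $\mathbb E\xi<0$. Then $m(s)=|s|$, $Z=S=\{0\}$, $h(0,\cdot)=0$ and $x_{n+1}=(x_n+\gamma\xi_{n+1})_+$. If $x_0=0$, then $x_n/\gamma$ has the law of $\max_{0\le k\le n}(\xi_1+\dots+\xi_k)$, which increases to a finite limit $W$. Thus $\mathbb P(x_n>\varepsilon)\to\mathbb P(W>\varepsilon/\gamma)$.

* If $\xi_+\notin L^p$, then (KW) gives $\mathbb Ex_n^{p-1}\to\infty$ for every $\gamma$.
* If $\xi\in L^p$ but $\xi_+$ has no higher moment, then by (KW) the limit probability is not $O(\gamma^q)$ for any $q>p-1$.
* If $\xi$ is bounded and $\mathbb P(\xi\ge1)=\rho>0$, then the limit probability is at least $\rho^{1+\varepsilon/\gamma}$.

**Example 3 (coercivity cannot be dropped).** Let $\mathsf X=\mathbb R^2$, $f=0$ and $g(x,s)=\|x\|-x^{(1)}-sx^{(2)}$, with $\xi$ uniform on $\{-1,1\}$. Then $Z=S=\mathbb R_+\times\{0\}$. Write $x_n=(u_n,v_n)$ and start from $(1,0)$. All subgradients have a nonpositive first coordinate, so $u_n$ is nondecreasing, and
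$$u_{n+1}=u_n+\gamma\Big(1-\frac{u_{n+1}}{\|x_{n+1}\|}\Big),\qquad v_{n+1}=v_n+\gamma\xi_{n+1}-\gamma\frac{v_{n+1}}{\|x_{n+1}\|}.$$
If $u_n$ were bounded, the first equation would give $v_n\to0$, contradicting the second. So $u_n\to\infty$.

If $|v_n|\le R$, then $|v_k|\le R+2\gamma\ell$ for $n-\ell\le k\le n$, and therefore
$$\big|v_{n-\ell}+\gamma(\xi_{n-\ell+1}+\dots+\xi_n)\big|\le R+\gamma\ell(R+2\gamma\ell)/u_{n-\ell}.$$
By independence, $\limsup_n\mathbb P(|v_n|\le R)\le\sup_t\mathbb P(|t+\gamma(\xi_1+\dots+\xi_\ell)|\le R+1)$, which tends to $0$ as $\ell\to\infty$. Hence $d(x_n,S)\to\infty$ in probability for every $\gamma$.

## 4. Convergence proof

The proof does not use the differential inclusion and the invariant measures of [2, 3]. We first describe the dynamics over a block of fixed length, using only function values and lower semicontinuity. This is in the spirit of the product formula of Kato and Masuda [15]. We then prove stability by comparing the excursions with a stationary queue, constructed as in Loynes [16]. The theorems follow from these two steps.

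Assumption 1 is in force throughout, and we translate so that $x_\circ=0$.

### 4.1. Dynamical behavior

The first assertion below is the known description of the Douglas-Rachford fixed points for two sets [17]. We include its short proof.

**Lemma 1.** A point $x$ belongs to $\Lambda(s):=(C(s)\cap D(s))+N(s)$ if and only if

$$\Pi_{D(s)}\big(2\Pi_{C(s)}x-x\big)=\Pi_{C(s)}x.\tag{8}$$

In that case $x-\Pi_{C(s)}x\in N(s)$ and $h(x,s)=(f+g)(\Pi_{C(s)}x,s)$. Otherwise $h(x,s)=+\infty$.

Moreover, $h$ is jointly measurable and $h(x,s)\ge-2m(s)(1+\|x\|)$. The functions $h(\cdot,s)$ and $H$ belong to $\Gamma_0(\mathsf X)$, and $H=F+G$ on $\operatorname{dom}(F+G)$.

*Proof.* We omit $s$. Let $x=q+v$ with $q\in C\cap D$ and $v\in N$. Then
$$\langle v,y-q\rangle\le0\quad(y\in C),\qquad\langle-v,z-q\rangle\le0\quad(z\in D).$$
These inequalities say that $q=\Pi_Cx$ and $q=\Pi_D(q-v)$. So the decomposition is unique and (8) holds. Conversely, (8) gives the two inequalities for $q=\Pi_Cx\in C\cap D$ and $v=x-q$, and their sum shows that $v\in N$. The formula for $h$ follows.

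By (4), the projections are measurable in $s$, and by (8) the set $\Lambda$ is closed. Thus $h$ is jointly measurable and lsc in $x$. It is convex by (5). The lower bound follows from $\|\Pi_Cx\|\le\|x\|$, and $h(0,\cdot)\le2m$. Fatou's lemma then gives $H\in\Gamma_0(\mathsf X)$. Finally, a point of $\operatorname{dom}(F+G)$ lies in $C(s)\cap D(s)$ for a.e. $s$, and $h=f+g$ on that set. ∎

Let $T_{\gamma,s}x=x+z-y$ be one iteration of (2) from $x$ with sample $s$. This map is the average of the identity and a composition of two reflected proximity operators, so it is nonexpansive. Define
$$e_\gamma(x,s)=f(y,s)+g(z,s)+\frac{\|y-z\|^2}{2\gamma}.$$

**Lemma 2.** For all $x,u,s$ and $\gamma$,

$$\|T_{\gamma,s}x-u\|^2\le\|x-u\|^2-2\gamma\big(e_\gamma(x,s)-h(u,s)\big).\tag{9}$$

Furthermore, $\|y\|\le\|x\|+2+\gamma m(s)$, $\ \|z\|\le\|x\|+6+3\gamma m(s)$, and

$$f(y,s)+g(z,s)\ge-m(s)\big(10+2\|x\|+4\gamma m(s)\big).\tag{10}$$

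*Proof.* Put $w=x-y\in\gamma\partial f(y,s)$ and $w'=2y-x-z\in\gamma\partial g(z,s)$. Then $w+w'=y-z$, $z=x-2w-w'$ and $T_{\gamma,s}x=x-w-w'$. Expanding the square gives the classical identity

$$\|T_{\gamma,s}x-u\|^2=\|x-u\|^2-2\langle w,y-u\rangle-2\langle w',z-u\rangle-\|y-z\|^2.\tag{11}$$

We may assume $h(u,s)<\infty$. Write $u=q+v$ with $v\in N(s)$ and $h(u,s)=(f+g)(q,s)$. Since $\langle v,y-z\rangle\le0$, the subgradient inequalities give
$$\begin{aligned}\langle w,y-u\rangle+\langle w',z-u\rangle&=\langle w,y-q\rangle+\langle w',z-q\rangle-\langle v,y-z\rangle\\&\ge\gamma\big(f(y,s)+g(z,s)-h(u,s)\big).\end{aligned}$$
This proves (9).

For $\phi\in\{f,g\}$, the point $\pi=\operatorname{prox}_{\gamma\phi(\cdot,s)}(0)$ satisfies
$$\|\pi\|^2\le\gamma(\phi(0,s)-\phi(\pi,s))\le\gamma m(s)(2+\|\pi\|),$$
so $\|\pi\|\le2+\gamma m(s)$. Nonexpansiveness gives the bound on $y$, then $\|2y-x\|\le\|x\|+4+2\gamma m(s)$, and then the bound on $z$. Assumption 1 now yields (10). ∎

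For $k\in\mathbb Z$, let $\Phi_{k,\ell}^\gamma=T_{\gamma,\xi_{k+\ell}}\circ\dots\circ T_{\gamma,\xi_{k+1}}$, with $\Phi^\gamma_{k,0}=I$. Set
$$E_\ell^\gamma(x)=\sum_{i=1}^\ell e_\gamma(\Phi_{0,i-1}^\gamma x,\xi_i),\qquad H_\ell(x)=\sum_{i=1}^\ell h(x,\xi_i).$$

**Lemma 3.** Fix $\ell$ and a realization of the samples. If $\gamma_j\to0$ and $a_j\to a$, then $\liminf_jE_\ell^{\gamma_j}(a_j)\ge H_\ell(a)$.

*Proof.* By Lemma 2, all points computed during the $\ell$ iterations stay bounded as $j\to\infty$, and the terms $f(y,\xi_i)+g(z,\xi_i)$ are bounded below. We may assume that the lower limit is finite, and pass to a subsequence that attains it.

Then $\|y-z\|^2=O(\gamma_j)$ at each iteration, so the input of each iteration tends to $a$. At iteration $i$, (4) gives
$$y\to\Pi_{C(\xi_i)}a,\qquad z\to\Pi_{D(\xi_i)}(2\Pi_{C(\xi_i)}a-a).$$
These limits coincide, so $a\in\Lambda(\xi_i)$. By lower semicontinuity and Lemma 1, the lower limit of $f(y,\xi_i)+g(z,\xi_i)$ is at least $h(a,\xi_i)$. Summing over $i$ proves the lemma. ∎

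### 4.2. Stability

Fix $r>0$ and a nonempty finite set $U\subset\operatorname{dom}H$. Define
$$Q=\operatorname{conv}U,\qquad Q_r=\{x:d(x,Q)\le r\},\qquad V(x)=\max\{r,d(x,Q)\},$$
and let $\bar m(s)=\max\{m(s),\max_{u\in U}h(u,s)\}$. The function $\bar m$ is integrable, and $h(\cdot,s)\le\bar m(s)$ on $Q$ by convexity. Since $\|x-\Pi_{Q_r}x\|=V(x)-r$, every nonexpansive map $\Phi$ satisfies

$$d(\Phi x,Q)\le d(\Phi\Pi_{Q_r}x,Q)+V(x)-r.\tag{12}$$

**Lemma 4.** There is a constant $L$ such that $V(T_{\gamma,s}x)\le V(x)+L\gamma\bar m(s)$ for all $x,s,\gamma$.

*Proof.* Let $R=\max_{Q_r}\|\cdot\|$ and $L=\max\{3,(11+2R)/r\}$. For $x\in Q_r$, apply (9) and (10) with $u=\Pi_Qx$:
$$d(T_{\gamma,s}x,Q)^2\le r^2+2\gamma\bar m(s)(11+2R)+8\gamma^2\bar m(s)^2\le(r+L\gamma\bar m(s))^2.$$
The general case follows from (12). ∎

The next lemma gives a drift that holds on most blocks, simultaneously for all small steps and all starting points in a compact set.

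**Lemma 5.** Let $K$ be compact and $\kappa\in\mathbb R$. Suppose that
$$H(x)-\max_QH>\kappa\,d(x,Q)\quad\text{on }K':=\{x\in K:d(x,Q)\ge r\}.$$
Let $A_k=A_k(\ell,\gamma_0)$ be the event

$$d(\Phi_{k,\ell}^\gamma x,Q)\le V(x)-\kappa\gamma\ell\qquad\text{for all }x\in K,\ \gamma\in(0,\gamma_0].\tag{13}$$

Then $\mathbb P(A_0^c)$ can be made arbitrarily small by a choice of $\ell\ge1$ and $\gamma_0>0$.

*Proof.* By continuity, (13) can be tested on a countable set of pairs $(x,\gamma)$, so $A_k$ is measurable.

We begin with Wald's compactness argument [18]. Choose $\alpha>\max_QH$ such that $H-\kappa\,d(\cdot,Q)>\alpha$ on $K'$. The infimum of $h(\cdot,s)-\kappa\,d(\cdot,Q)$ over a ball has an integrable minorant, and it increases to the value at the center as the radius decreases to $0$. By monotone convergence and compactness, $K'$ is covered by finitely many closed balls $B$ for which
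$$\psi_B(s):=\inf_{x\in B}\big(h(x,s)-\kappa\,d(x,Q)\big)\quad\text{satisfies}\quad\int\psi_B\,d\mu>\alpha.$$
Let $\Omega_\ell$ be the event that $\sum_{i=1}^\ell\psi_B(\xi_i)>\alpha\ell$ for each of these balls and that $H_\ell(u)<\alpha\ell$ for each $u\in U$. Birkhoff's theorem gives $\mathbb P(\Omega_\ell)\to1$. On $\Omega_\ell$,

$$H_\ell\le\alpha\ell\ \text{ on }Q,\qquad H_\ell>\ell\big(\alpha+\kappa\,d(\cdot,Q)\big)\ \text{ on }K'.\tag{14}$$

The events $A_0(\ell,\gamma_0)$ increase as $\gamma_0\downarrow0$. It therefore suffices to show that their union contains $\Omega_\ell$.

Suppose not. Then for some realization in $\Omega_\ell$ there are $\gamma_j\to0$ and $a_j\to a$ in $K$ that violate (13). For large $j$ we have $V(a_j)-\kappa\gamma_j\ell>0$. Summing (9) along the block with $u=\Pi_Qa_j$ gives
$$\big(V(a_j)-\kappa\gamma_j\ell\big)^2\le d(a_j,Q)^2-2\gamma_j\big(E_\ell^{\gamma_j}(a_j)-\alpha\ell\big),$$
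and hence
$$\frac{V(a_j)^2-d(a_j,Q)^2}{2\gamma_j}+E_\ell^{\gamma_j}(a_j)\le\ell\big(\alpha+\kappa V(a_j)\big).$$
The first term is nonnegative. By Lemma 3, the second has lower limit at least $H_\ell(a)>-\infty$. It follows that $V(a)=d(a,Q)$, so $a\in K'$, and that $H_\ell(a)\le\ell(\alpha+\kappa\,d(a,Q))$. This contradicts (14). ∎

We join blocks by the covering device used in proofs of the ergodic theorems [19]. Given $\kappa$, put $M_k=L\bar m(\xi_{k+1})+|\kappa|$.

**Lemma 6.** Let $(x_k)$ be a trajectory of (2), let $0\le i\le n$, and let $\mathcal I\subset\mathbb Z$. Suppose that $V(x_{k+\ell})\le V(x_k)-\kappa\gamma\ell$ for every $k\in\mathcal I\cap[i,n-\ell]$. Then
$$V(x_n)\le V(x_i)-\kappa\gamma(n-i)+\gamma\sum_{k=i}^{n-1}M_k1_{\{k\notin\mathcal I\}}+\gamma\sum_{k=n-\ell}^{n-1}M_k.$$

*Proof.* Move from $i$ to $n$ as follows. From $k$, jump to $k+\ell$ if $k\in\mathcal I$ and $k\le n-\ell$. Otherwise move to $k+1$. The quantity $V(x_k)+\kappa\gamma k$ does not increase during a jump. By Lemma 4, it increases by at most $\gamma M_k$ during any other move. ∎

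**Proposition 1.** Let $c\in\mathbb R$ be such that $H(x)-\max_QH>cr$ whenever $d(x,Q)=r$. There are $\gamma_0>0$ and a stationary ergodic sequence $(W_n)$ of finite nonnegative random variables such that, almost surely,

$$d(x_n^{\gamma,a},Q)\le\max\{r,\ V(a)-c\gamma n\}+\gamma W_n\qquad\text{for all }\gamma\le\gamma_0,\ a\in\mathsf X,\ n\ge0.\tag{15}$$

Suppose in addition that the samples are i.i.d. If $\bar m\in L^p$ with $p>1$, then $\mathbb EW_0^{p-1}<\infty$. If $\bar m$ has an exponential moment, so does $W_0$.

*Proof.* By compactness and lower semicontinuity, the hypothesis also holds for some $\kappa>c$. Put $\eta=\kappa-c$ and apply Lemma 5 with $K=Q_r$. Since $M_0$ is integrable and does not depend on $(\ell,\gamma_0)$, we can choose $\ell,\gamma_0$ so that $Y_k:=M_k1_{A_k^c}$ satisfies $\mathbb EY_0<\eta$. Define
$$W_n=\sum_{k=n-\ell}^{n-1}M_k+\sup_{i\le n}\sum_{k=i}^{n-1}(Y_k-\eta).$$
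This is a fixed measurable function of the shifted sample sequence, so $(W_n)$ is stationary and ergodic. It is nonnegative, and it is almost surely finite by Birkhoff's theorem.

By (12), on $A_k$ the inequality in (13) holds for every $x\in\mathsf X$. Fix $\gamma\le\gamma_0$, $a$ and $n$. Let $i$ be the last index in $[0,n]$ with $x_i\in Q_r$, or $i=0$ if there is none. For $i\le k\le n-\ell$ we have $V(x_{k+\ell})=d(x_{k+\ell},Q)$. Lemma 6 therefore applies with $\mathcal I=\{k:A_k\text{ occurs}\}$, and gives
$$V(x_n)\le V(x_i)-c\gamma(n-i)+\gamma W_n.$$
If $i=0$, this implies (15). If $i>0$, then $V(x_i)=r$. The quantity $r-c\gamma(n-i)$ is at most $r$ when $c\ge0$, and at most $V(a)-c\gamma n$ when $c<0$. So (15) holds in all cases.

Now let the samples be i.i.d. Since $Y_k$ depends only on $\xi_{k+1},\dots,\xi_{k+\ell}$, the $Y_k$ are i.i.d. within each residue class modulo $\ell$. The supremum in $W_0$ is thus at most the sum of $\ell$ suprema of random walks, whose increments have the law of $Y_0-\eta$. These increments have negative mean and lie in $[-\eta,M_0]$. The polynomial moment follows from (KW).

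If $M_0$ has an exponential moment, then $\mathbb Ee^{\lambda(Y_0-\eta)}\le1$ for some $\lambda>0$. By the maximal inequality for supermartingales, each of the $\ell$ suprema exceeds $t$ with probability at most $e^{-\lambda t}$. Hence $W_0$ has an exponential moment. ∎

### 4.3. Proofs of the theorems

**Proof of Theorem 2.** The set $Z$ is nonempty, compact and convex. Let $U\subset Z$ be a finite $\varepsilon/2$-net of $Z$, and take $r=\varepsilon$. The compact set $\{d(\cdot,Q)=r\}$ does not meet $Z$, and $\max_QH=\min H$. So Proposition 1 applies with some $c>0$. Since $d(\cdot,Z)\le d(\cdot,Q)$ and $V(a)\le\varepsilon+d(a,Z)$, inequality (15) implies (6). ∎

**Proof of Theorem 3.** In parts 2 and 3, the function $\bar m$ of the preceding proof is in $L^p$, or has an exponential moment. Use (6) with $\varepsilon/2$, and choose $t$ with $ct\ge\sup_{\|a\|\le R}d(a,Z)$. The left side of (7) is then at most $\mathbb P(W_0>\varepsilon/(2\gamma))$. Both rates follow from the moments given by Proposition 1.

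For part 1, apply Proposition 1 a second time, with $U=\{0\}$ and $r$ so large that $H>H(0)$ on the sphere of radius $r$. Now $\bar m\le2m$. We obtain $c'>0$ and a stationary ergodic sequence $(W_n')$, with $\mathbb E(W'_0)^{p-1}<\infty$, such that for small $\gamma$
$$d(x_n^\gamma,Z)\le r'+(\|x_0\|-c'\gamma n)_++\gamma W_n',\qquad r'=r+d(0,Z).$$
Together with (6), this gives

$$d(x_n^\gamma,Z)\le\varepsilon+\min\{\gamma W_n,r'\}+\gamma W_n'+\rho(n\gamma),\tag{16}$$

where $\rho(t)=(d(x_0,Z)-ct)_++(\|x_0\|-c't)_+$. By stationarity and dominated convergence, the moments of order $p-1$ of the last three terms vanish as $\gamma\to0$, $n\gamma\to\infty$. Since $\varepsilon$ is arbitrary, the first claim follows.

Let $p\ge2$. By convexity, $d(\bar x_n^\gamma,Z)\le\frac1n\sum_{k=1}^nd(x_k^\gamma,Z)$. The function $\mathbb E\rho(t)$ is bounded and vanishes at infinity, so $\frac1n\sum_{k=1}^n\mathbb E\rho(k\gamma)\to0$ as $n\gamma\to\infty$. Averaging (16) gives the convergence in mean. Finally, (16) and Birkhoff's theorem give, almost surely,
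$$\limsup_nd(\bar x_n^\gamma,Z)\le\varepsilon+\mathbb E\min\{\gamma W_0,r'\}+\gamma\,\mathbb EW_0'.$$
The right side is deterministic and tends to $\varepsilon$ as $\gamma\to0$. ∎

**Proof of Theorem 1.** The set $S$ is nonempty, compact and convex, and $H=\min(F+G)$ on $S$ by Lemma 1. Using a countable dense subset of $S$, we also see that $S\subset C(s)$ for a.e. $s$.

*The sufficient condition.* If $0\in\operatorname{int}(C(s)-D(s))$ for a.e. $s$, then $N(s)=\{0\}$ for a.e. $s$. So $H=F+G$ and (a) holds.

*(a) implies (b) and (c).* Under (a), $Z$ is nonempty and bounded, so $H$ is coercive. Theorem 2 gives (b). Moreover,
$$d(y_n^\gamma,S)\le d(x_{n-1}^\gamma,S)+\max_{u\in S}\|\operatorname{prox}_{\gamma f(\cdot,\xi_n)}(u)-u\|.$$
The law of the last term does not depend on $n$, and this term tends to $0$ in probability by (4). This gives (c).

*The case $\inf H<\min(F+G)$.* Choose $u$ with $H(u)<\min(F+G)$. The open set $\{H>H(u)\}$ contains $S$, so it contains $K=\{d(\cdot,S)\le\varepsilon\}$ for some $\varepsilon>0$. Take $U=\{u\}$ and $r=d(u,K)/2$. Lemma 5 applies with some $\kappa>0$. Choose $\ell$, $\gamma_0$ and $b>0$ such that
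$$\mathbb E(M_01_{A_0^c})\le\kappa/4,\qquad\kappa\gamma_0\ell\le r,\qquad\mathbb E(M_0-b)_+\le\kappa/4.$$
Let $\gamma\le\gamma_0$. If $A_k$ occurs and $x_k\in K$, then $V(x_k)\ge2r$, and (13) gives $V(x_{k+\ell})\le V(x_k)-\kappa\gamma\ell$. Lemma 6 with $i=0$ yields
$$\kappa n\le\frac{V(a)}\gamma+\sum_{k=0}^{n-1}\Big(M_k1_{A_k^c}+(M_k-b)_++b\,1_{\{x_k\notin K\}}\Big)+\sum_{k=n-\ell}^{n-1}M_k.$$
Divide by $n$ and apply Birkhoff's theorem, which also gives $M_n/n\to0$. The last assertion of the theorem follows with $\beta=\kappa/(2b)$. By Fatou's lemma, (3) fails, and hence so does (b).

*Every point of $Z$ is a limit of the iterates.* Let $u\in Z$ and $j\ge1$. Apply Proposition 1 with $U=\{u\}$, $r=1/j$ and the negative constant $c=-1/j^2$. For small $\gamma$,
$$\|x_n^{\gamma,u}-u\|\le1/j+\gamma n/j^2+\gamma W_n^{(j)}.$$
Choose such a step $\gamma_j\le1/j$ with $\mathbb P(\gamma_jW_0^{(j)}>1/j)\le1/j$, and put $n_j=\lceil j/\gamma_j\rceil$. Then

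$$\gamma_j\to0,\qquad n_j\gamma_j\to\infty,\qquad x_{n_j}^{\gamma_j,u}\to u\ \text{ in probability.}\tag{17}$$

*(b) implies (a).* We have seen that (b) excludes $\inf H<\min(F+G)$. Hence $S\subset Z$. By (17), (b) also implies $Z\subset S$.

*(c) implies (a).* The set $Z$ is nonempty by coercivity. Let $u\in Z$. By (17), (4) and stationarity,
$$y_{n_j+1}^{\gamma_j,u}-\Pi_{C(\xi_{n_j+1})}u\to0\quad\text{in probability.}$$
So (c) forces $\Pi_{C(s)}u\in S$ for a.e. $s$. Since $S\subset C(s)$, this projection equals $q:=\Pi_Su$. As $h(u,s)<\infty$ for a.e. $s$, Lemma 1 gives $v:=u-q\in N(s)$ for a.e. $s$. Then $H(q+tv)\le(F+G)(q)$ for all $t\ge0$, and coercivity forces $v=0$. Thus $Z\subset S$. Since $H$ is constant on $S$, we conclude that $Z=S$. ∎

**Remark (damping removes the obstruction).** Fix $\theta\in[0,1)$ and replace the last two updates of (2) by
$$z=\operatorname{prox}_{\gamma g(\cdot,s)}(y+\theta(y-x)),\qquad x^+=z+\theta(x-y).$$
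Then Theorems 2 and 3 hold with $h=f+g$ and $Z=S$, whatever the domains.

To see this, put $w=x-y$ and $w'=y-\theta w-z$. Identity (11) holds with $\|y-z\|^2$ replaced by $\theta\|w+w'\|^2+(1-\theta)(\|w\|^2+\|w'\|^2)$. Make the same replacement in $e_\gamma$. Then (9) holds with $h=f+g$. The same identity for the difference of two trajectories, together with monotonicity, shows that the iteration is nonexpansive. The other bounds of Lemma 2 persist because $y+\theta(y-x)$ is a convex combination of $y$ and $2y-x$. In Lemma 3, the new term forces $w,w'\to0$, so $y,z\to a$ and the conclusion holds with $h=f+g$. The proofs of Theorems 2 and 3 use no other property of the iteration.

## 5. Application to structured regularization

The experiment in [2] is a support vector machine with an overlapping group lasso penalty. Let $I_1,\dots,I_J$ be groups of indices that cover the coordinates of $\mathsf X=\mathbb R^d$. A sample $s=(\zeta,\eta,j)$ consists of a feature vector, a label $\eta\in\{-1,1\}$ and a uniformly distributed group index. The two functions are
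$$f(x,s)=\big(1-\eta\langle x,\zeta\rangle\big)_+,\qquad g(x,s)=J\,\|x_{I_j}\|.$$
This problem lies outside [2, Th. 1], because the hinge loss is not differentiable. When the features are integrable, the objective is not supercoercive either.

Both functions are finite and nonnegative, with $f(0,s)=1$ and $g(0,s)=0$. So Assumption 1 holds with $m=1$, and $H=F+G$. Assumption 2 holds because $G(x)=\sum_j\|x_{I_j}\|\ge\|x\|$. The results of Section 3 therefore give the following.

* For any stationary ergodic sample sequence, the bound (6) holds with $Z=S$, and both $x_n^\gamma$ and $y_n^\gamma$ concentrate on $S$. No moment of the features is required.
* For i.i.d. samples and a deterministic starting point, every moment of $d(x_n^\gamma,S)$ tends to $0$ as $\gamma\to0$, $n\gamma\to\infty$. This again requires no moment of the features.
* For i.i.d. samples with $\mathbb E\|\zeta\|^p<\infty$, $p>1$, the probability of lying at distance more than $\varepsilon$ from $S$ is $o(\gamma^{p-1})$, uniformly over all times after the first $O(1/\gamma)$ iterations. For bounded features it is $O(e^{-\lambda/\gamma})$.

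## References

[1] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.* 16, 1979.

[2] A. Salim, P. Bianchi and W. Hachem, "A constant step stochastic Douglas-Rachford algorithm with application to non separable regularizations," arXiv:1804.00934, 2018.

[3] P. Bianchi, W. Hachem and A. Salim, "A constant step Forward-Backward algorithm involving random maximal monotone operators," *J. Convex Anal.* 26, 2019.

[4] N. Hermer, D. R. Luke and A. Sturm, "Nonexpansive Markov operators and random function iterations for stochastic fixed point problems," arXiv:2205.15897, 2022.

[5] A. Patrascu and I. Necoara, "Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization," arXiv:1706.06297, 2017.

[6] K. K. Thomas Vaidyan, M. P. Friedlander and A. Alacaoglu, "Convergence rate of the last iterate of stochastic proximal algorithms," arXiv:2602.05489, 2026.

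[7] D. Cortild, C. Cartis and J. Peypouquet, "Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance," arXiv:2604.22581, 2026.

[8] K. J. H. Law, N. Walton and S. Yang, "Exponential concentration in stochastic approximation," arXiv:2208.07243, 2022.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.* 14, 1982.

[10] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.* 22, 2012.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[13] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.* 27, 1956.

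[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[15] T. Kato and K. Masuda, "Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals," *J. Math. Soc. Japan* 30, 1978.

[16] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.* 58, 1962.

[17] H. H. Bauschke, P. L. Combettes and D. R. Luke, "Finding best approximation pairs relative to two closed convex sets in Hilbert spaces," *J. Approx. Theory* 127, 2004.

[18] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.* 20, 1949.

[19] Y. Katznelson and B. Weiss, "A simple proof of some ergodic theorems," *Israel J. Math.* 42, 1982.
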